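\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[T1]{fontenc}
\usepackage{algorithmicx}
\algrenewcommand{\alglinenumber}[1]{\footnotesize Step #1:}

\def\W{\mathcal W}
\def\F{\mathcal F}
\def\cell{\mathcal C}
\def\x{\mathbf x}
\def\E{\mathbb E}
\def\Prob{\mathbb P}
\def\err{\mathrm{err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\title{Optimal speed of the recursive Neyman allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive Neyman algorithm, {\em rNa}, is known to find the optimal allocation of a sample among $K$ strata in at most $K$ iterations. We give sharp bounds on its speed. Under upper bounds on the strata sample sizes, $r$ iterations bring the objective within a factor $1+2^{-r-1}$ of its minimum, whatever the data. The number of iterations needed for the exact optimum, averaged over sample sizes, is asymptotic to $\log_2\log_2K+\min\{K,\ln\kappa/\ln\ln\kappa\}$ for the worst population, where $\kappa$ is the ratio of the extreme strata standard deviations. Under two-sided bounds the first term doubles, and the algorithm {\em RNABOX} may need its square. We propose a safeguarded algorithm, {\em sNa}, which solves the two-sided problem in $\log_2\log_2K+O(\ln(3+\ln\kappa))$ passes on average. Finally, we prove a lower bound $\log_2\log_2K-O(1)$ for every procedure based on trial allocations.
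\end{abstract}

\section{Introduction}
The allocation of Neyman (1934) may assign to a stratum more units than it contains. The usual remedy is to enumerate such strata completely, allocate the rest of the sample again, and repeat; see Remark 12.7.1 in S\"arndal, Swensson and Wretman (1992). Weso\l owski, Wieczorkowski and W\'ojciak (2022) proved that this recursive Neyman algorithm ({\em rNa}) ends at the optimum after at most $K$ iterations, where $K$ is the number of strata. The same authors (2024) treated simultaneous lower and upper bounds with an algorithm, {\em RNABOX}, which calls {\em rNa} up to $K+1$ times. In computations far fewer iterations are usually needed. This paper determines how many.

Under simple random sampling without replacement (SRSWOR) of $x_w$ units from each stratum $w\in\W$, the $\pi$-estimator of the population total has variance
\begin{equation}\label{var}
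\sum_{w\in\W}\tfrac{N_w^2S_w^2}{x_w}-\sum_{w\in\W}N_wS_w^2,
\end{equation}
where $N_w$ is the size and $S_w$ the standard deviation of the stratum. Minimizing \eqref{var} is the case $a_w=N_wS_w$, $b_w=N_w$ of the following problem.

\begin{problem}\label{probl}
{\em Let $a_w>0$ and $0\le l_w<b_w$ for $w\in\W$. Put $N_0=\sum_w l_w$, $N=\sum_w b_w$, and let $N_0<n<N$. Find the positive vector $\x^*$ minimizing
$$f(\x)=\sum_{w\in\W}\tfrac{a_w^2}{x_w}\qquad\mbox{subject to}\qquad \sum_{w\in\W}x_w=n,\quad l_w\le x_w\le b_w,\quad w\in\W.$$}
\end{problem}

The problem is {\em one-sided} if all $l_w=0$, which is the setting of Weso\l owski et al.\ (2022), and {\em two-sided} otherwise. We write $j=1$ in the first case and $j=2$ in the second.

In operations research {\em rNa} is known as variable fixing. Its two-sided version, for which we keep the name {\em rNa}, is due to Bitran and Hax (1981). Close relatives were studied by Michelot (1986), Kiwiel (2008) and Cominetti, Mascarenhas and Silva (2014), with worst-case bounds of order $K$ iterations. Median search takes $O(K)$ operations in total (Brucker 1984), but the recursive methods are often faster in experiments. Partial explanations exist. Dai and Chen (2024) analyzed Michelot's method for independent uniform data. Liu, Xie and Yang (2026) showed, for a related method with comparable weights, that slow runs require extremely small gaps in the data. Radzik (1992) proved a contraction inequality for Newton's method on concave functions, of which the one-sided {\em rNa} is an instance.

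Doubly logarithmic bounds are known for interpolation search in a random table (Yao and Yao 1976) and for zeros of random smooth functions (Novak, Ritter and Wo\'zniakowski 1995). Wang, Chen and Xia (2026) found the minimax rates of root finding for concave functions; the rates are doubly exponential under smoothness assumptions, and not without them. In our setting the population is arbitrary, the underlying function is not smooth and need not be concave, and the exact solution is required.

In this paper, (a) we show that {\em rNa} converges at the sharp rate $2^{-r}$ uniformly in the data, (b) we find the exact asymptotics of its mean number of iterations, and (c) we find the smallest number of passes attainable by any procedure of this kind, and attain it in the two-sided problem.

Let $t_w=b_w/a_w$ and $u_w=l_w/a_w$. We call these numbers {\em breakpoints}, and put $\kappa=t_{\max}/t_{\min}$, the ratio of the largest to the smallest $t_w$. Under SRSWOR, $\kappa=\max_wS_w/\min_wS_w$. For $s\ge0$ define
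$$x_w(s)=\min\{\max\{a_ws,l_w\},b_w\},\qquad g(s)=\sum_{w\in\W}x_w(s),\qquad \err(s)=|g(s)-n|.$$
The function $g$ is continuous, non-decreasing and piecewise linear, with $g(0)=N_0$ and $g(t_{\max})=g(\infty)=N$. For $s>0$, the number $x_w(s)$ is the unique minimizer of $a_w^2/x+x/s^2$ over positive $x\in[l_w,b_w]$. Hence $\x^*=\x(\sigma)$ for every {\em root} $\sigma$ of the equation $g(\sigma)=n$.

Let $r^*$ be the number of iterations of {\em rNa}. For a single sample size, $r^*=K$ is possible even if $\kappa\le2$ (Proposition \ref{sharp}). We therefore keep the population fixed and average over $n$, in the spirit of the smoothed analysis of Spielman and Teng (2004). A random $n\in(N_0,N)$ is called {\em $\phi$-spread}, where $\phi\ge1$, if
\begin{equation}\label{spread}
\Prob(n\in I)\le \phi\,\tfrac{|I|}{N}+\tfrac2K\qquad\mbox{for every interval } I.
\end{equation}
For instance, $n$ may be uniform on any interval of length $N/\phi$. If the bounds are integers and $N_0\le N/2$, then $N-N_0\ge\max\{K,N/2\}$. A uniformly chosen integer $n\in(N_0,N)$ is then $4$-spread, since $\Prob(n\in I)\le2(|I|+1)/(N-N_0)$.

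Throughout, $C$ denotes absolute constants, and $\lambda=\ln(\phi(3+\ln\kappa))$.

\begin{theorem}\label{main}
(i) For every population with $K\ge4$ strata, every $\phi$-spread $n$ and every $z\ge2$,
$$\E\,\big(r^*-j\log_2\log_2K\big)^+\le\tfrac{\ln\kappa}{\ln z}+Cz\lambda .$$
(ii) Consider populations with $K$ strata, integer bounds and $t_{\max}/t_{\min}\le\kappa$, such that $N_0=0$ (for $j=1$) or $N_0\le N/2$ (for $j=2$). Let $\bar r_j(K,\kappa)$ be the supremum, over these populations, of the mean of $r^*$ over all integers $n\in(N_0,N)$. As $K$ and $\kappa$ tend to infinity in any manner,
$$\bar r_j(K,\kappa)=(1+o(1))\Big(j\log_2\log_2K+\min\big\{K,\tfrac{\ln\kappa}{\ln\ln\kappa}\big\}\Big).$$
\end{theorem}

A {\em trial} at $s$ returns $g(s)$, the one-sided derivatives of $g$ at $s$, and the nearest breakpoints on both sides of $s$. It costs one pass through the strata. A {\em trial procedure} is given $n$, $N$, $\sum_wa_w$ and all breakpoints, and obtains further information only by trials. It may choose them adaptively and at random. Bisection, median search and the one-sided {\em rNa} (with one trial per iteration) are trial procedures.

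\begin{theorem}\label{opt}
(i) The algorithm sNa of Section 4 solves Problem \ref{probl}. For every population with $K\ge4$ strata, one-sided or two-sided, and every $\phi$-spread $n$, its number of trials $T^*$ satisfies
$$\E\,\big(T^*-\log_2\log_2K\big)^+\le C\lambda .$$
(ii) For every $\varepsilon>0$ there are $\kappa_\varepsilon$ and $C_\varepsilon$ with the following property. For every $K$ and every trial procedure there is a one-sided population with $K$ strata and $\kappa\le\kappa_\varepsilon$ on which, for $n$ uniform on $(0,N)$, the procedure outputs the take-all set $\{w:x_w^*=b_w\}$ within $\log_2\log_2K-C_\varepsilon$ trials with probability at most $\varepsilon$.
\end{theorem}

In this sense, for bounded $\kappa$, the one-sided {\em rNa} and the two-sided {\em sNa} are the fastest trial procedures up to an additive constant.

The uniform rate of convergence is proved in Section 2, Theorem \ref{main}(i) in Section 3, and Theorem \ref{opt}(i) in Section 4. In Section 5 we construct populations which give Theorem \ref{main}(ii) and show that {\em RNABOX} may need about $(\log_2\log_2K)^2$ passes. The Appendix contains the proof of Theorem \ref{opt}(ii).

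\section{The recursive Neyman algorithm}
Below, $\F_r$ is the set of strata that are still free in iteration $r$, and $m_r$ is the sample left for them. With the rule of Bitran and Hax (1981) for lower bounds, {\em rNa} consists of the following steps.

\begin{algorithmic}[1]
\State Put $\F_1=\W$, $m_1=n$, $r=1$.
\State Put $A_r=\sum_{w\in\F_r}a_w$ and $s_r=m_r/A_r$.
\State Put $E_r=\sum_{w\in\F_r}(a_ws_r-b_w)^+$ and $D_r=\sum_{w\in\F_r}(l_w-a_ws_r)^+$.
\State If $E_r=D_r$, set $r^*=r$ and return $\x(s_r)$.
\Statex If $E_r>D_r$ (an {\em upper} iteration), fix at $b_w$ every $w\in\F_r$ with $t_w\le s_r$.
\Statex If $E_r<D_r$ (a {\em lower} iteration), fix at $l_w$ every $w\in\F_r$ with $u_w\ge s_r$.
\State Remove the newly fixed strata from $\F_r$ and their sample from $m_r$ to get $\F_{r+1}$ and $m_{r+1}$. Increase $r$ by one and go to Step 2.
\end{algorithmic}

In the one-sided case there are no lower iterations. The algorithm is then that of Weso\l owski et al.\ (2022), except that it omits an idle last iteration in case of a tie. Table \ref{tab} shows a two-sided run.

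\begin{table}[h]\centering\footnotesize
\begin{tabular}{|r|r|r|r|r|r|l|}\hline
$r$&$m_r$&$A_r$&$s_r$&$E_r$&$D_r$&decision\\\hline
1&1489&3899&0.3819&91.07&317.09&lower: stratum 3 is fixed\\
2&145&1210&0.1198&10.58&0&upper: stratum 5 is fixed\\
3&140&1080&0.1296&0&0&stop\\\hline
\end{tabular}
\caption{\label{tab}\footnotesize The run of {\em rNa} on an example of Weso\l owski et al.\ (2024): $n=1489$, $a=(420,352,2689,308,130)$, $l=(24,15,1344,8,3)$, $b=(420,88,2689,308,5)$.}
\end{table}

We need two lemmas. The first contains the known optimality of the algorithm. Let $L_r$ and $U_r$ be the values of $s$ in the last upper and the last lower iteration before $r$, with $L_r=0$ or $U_r=\infty$ if there was no such iteration.

\begin{lemma}\label{inv}
At the start of iteration $r$, the strata fixed at $b_w$ are those with $t_w\le L_r$, the strata fixed at $l_w$ are those with $u_w\ge U_r$, and $g(L_r)<n<g(U_r)$. Moreover,
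$$\F_r\ne\emptyset,\qquad L_r<s_r<U_r,\qquad n-g(s_r)=E_r-D_r.$$
In particular, $r^*\le K$ and $\x(s_{r^*})=\x^*$.
\end{lemma}
\begin{proof}
The first sentence holds for $r=1$; assume it for $r$. Then
\begin{equation}\label{red}
g(s)-n=\sum_{w\in\F_r}x_w(s)-m_r,\qquad L_r\le s\le U_r.
\end{equation}
Since $g(L_r)<g(U_r)$, the set $\F_r$ is non-empty. For $w\in\F_r$ we have $x_w(L_r)\ge a_wL_r$ and $x_w(U_r)\le a_wU_r$. Thus \eqref{red} gives $A_rL_r<m_r<A_rU_r$. At $s=s_r$ the right-hand side of \eqref{red} equals $D_r-E_r$.

In an upper iteration, therefore, $g(s_r)<n$. The strata fixed at $l_w$ have $t_w>u_w\ge U_r>s_r$, so after this iteration the strata fixed at $b_w$ are exactly those with $t_w\le s_r$. A lower iteration is symmetric. This proves the first sentence for $r+1$. Every iteration but the last fixes a stratum, and in the last one $g(s_r)=n$.
\end{proof}

So $s_r$ increases along the upper iterations and decreases along the lower ones, and $\err(s_r)$ does not increase along either type. Step 5 gives
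\begin{equation}\label{step}
s_{r+1}=s_r+\tfrac{E_r}{A_{r+1}}\quad\mbox{(upper)},\qquad s_{r+1}=s_r-\tfrac{D_r}{A_{r+1}}\quad\mbox{(lower)}.
\end{equation}
Let $\theta_r=A_{r+1}/A_r\in(0,1)$ for $r<r^*$. In the one-sided case the next lemma is the inequality of Radzik (1992). The point is that iterations of the other type do not disturb it.

\begin{lemma}\label{contr}
Let $p_1<p_2<\ldots$ be the upper and $q_1<q_2<\ldots$ the lower iterations. Then
$$E_{p_k}\le m_{p_1}\prod_{i=1}^k(1-\theta_{p_i}),\qquad D_{q_k}\le D_{q_1}\prod_{i=2}^k(1-\theta_{q_i}).$$
\end{lemma}
\begin{proof}
The strata fixed in an upper iteration $r$ have $t_w>L_r$, so $E_r\le(1-\theta_r)A_r(s_r-L_r)$. For $r=p_1$ we have $A_r(s_r-L_r)=m_{p_1}$. If $p$ is the upper iteration preceding $r$, then $L_r=s_p$ and $A_r\le A_{p+1}$. Also $s_r\le s_{p+1}$, because lower iterations decrease $s$. Hence $A_r(s_r-L_r)\le E_p$ by \eqref{step}. In the same way, for consecutive lower iterations $q<r$,
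$$D_r\le(1-\theta_r)A_r(s_q-s_r)\le(1-\theta_r)A_{q+1}(s_q-s_{q+1})=(1-\theta_r)D_q.\qedhere$$
\end{proof}

Every vector $\x(s_r)$ respects all the bounds $l_w$, $b_w$. The following theorem shows what is lost by stopping early.

\begin{theorem}\label{rate}
For arbitrary data, the $k$-th upper iteration $p_k$ and the $k$-th lower iteration $q_k$ satisfy
\begin{align*}
g(s_{p_k})&<n,& f(\x(s_{p_k}))&\le(1+2^{-k-1})\,f(\x^*),\\
g(s_{q_k})&\le(1+2^{1-k})\,n,& f(\x(s_{q_k}))&\le f(\x^*).
\end{align*}
\end{theorem}
\begin{proof}
{\em Upper iterations:} Write $s=s_{p_k}$, $E=E_{p_k}$, $A=A_{p_k+1}$, and let $\sigma$ be a root. Outside the breakpoints, the derivative of $v\mapsto f(\x(v))$ is $-g'(v)/v^2$. By \eqref{red} for iteration $p_k+1$, we have $g'\le A$ on $(s,\sigma)$, so $v\ge s+(g(v)-g(s))/A$ there. Since $0<n-g(s)\le E$,
$$f(\x(s))-f(\x^*)=\int_s^\sigma\frac{g'(v)}{v^2}\,dv\le\int_0^E\frac{dy}{(s+y/A)^2}=\frac{E}{s(s+E/A)}\le\frac{\sqrt{EA}}{2s^{3/2}}.$$
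We have $A\le A_{p_1}\prod_{i\le k}\theta_{p_i}$ and $\theta(1-\theta)\le\frac14$. Lemma \ref{contr} thus gives $EA\le4^{-k}A_{p_1}^2s_{p_1}$. As $s\ge s_{p_1}$,
\begin{equation}\label{abs}
f(\x(s))-f(\x^*)\le2^{-k-1}A_{p_1}^2/m_{p_1}.
\end{equation}
By \eqref{red}, the entries of $\x^*$ on $\F_{p_1}$ sum to $m_{p_1}$. Hence $f(\x^*)\ge A_{p_1}^2/m_{p_1}$ by the Cauchy--Schwarz inequality.

{\em Lower iterations:} Here $s_{q_k}>\sigma$, so $\x(s_{q_k})\ge\x^*$ entrywise. By \eqref{step}, $D_{q_i}\le A_{q_i+1}s_{q_1}$ for every $i$. Using Lemma \ref{contr} as before, we get
$$D_{q_k}^2\le s_{q_1}D_{q_k}A_{q_k+1}\le4^{1-k}s_{q_1}D_{q_1}A_{q_1+1}\le4^{1-k}(s_{q_1}A_{q_1})^2\le4^{1-k}n^2.$$
It remains to note that $g(s_{q_k})-n\le D_{q_k}$.
\end{proof}

In the one-sided case $p_k=k$, so nine iterations always bring $f$ within $0.1\%$ of its minimum. For the variance \eqref{var}, which differs from $f$ by a constant, \eqref{abs} gives the absolute bound $2^{-k-1}(\sum_wN_wS_w)^2/n$ on the loss.

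\section{The mean number of iterations}
Multiplying all $a_w$ by one constant, or $n$ and all bounds by another, only rescales the run. In this section and the next we therefore assume $N=1$ and $t_{\min}=1$. Then $t_{\max}=\kappa$ and $A_1\le1$. Put
$$\rho(s)=\int_0^s\frac{dv}{\max\{v,t_{\min}\}},\qquad h=\frac1{\phi K},\qquad B=4\phi(3+\ln\kappa).$$
The {\em $\rho$-length} of an interval $[v,v']$ is $\rho(v')-\rho(v)$. For $y>0$ consider the interval $J(y)=\{s\in[0,\kappa]:\err(s)\le y\}$, which depends on $n$, and let
$$M(y)=\big(\rho\mbox{-length of }J(y)\big)+\sum_{w:\,t_w\in J(y)}b_w+\sum_{w:\,u_w\in J(y)}b_w .$$
Let $Z$ be the number of breakpoints in $J(h)$, counted with multiplicity.

The next lemma takes the place of smoothness. For most $n$, the function $g$ is neither too flat nor too curved near the root, simultaneously on a doubly exponential sequence of scales.

\begin{lemma}\label{reg}
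Let $n$ be $\phi$-spread. Then $\E Z\le8$. For $Q\ge2$ put
$$y_i=2^{-2^i}4^{-i}(4QB)^{-2},\qquad i\ge0,$$
and let $i^*$ be the least $i$ with $y_i\le h$. Then $i^*\le\lceil\log_2\log_2K\rceil$, $\ln(1/y_0)\le C(\lambda+\ln Q)$, and with probability at least $1-2/Q$,
\begin{equation}\label{good}
4M(y_i)^2\le y_{i+1}\qquad\mbox{for all }i<i^*.
\end{equation}
\end{lemma}
\begin{proof}
For fixed $s$ and $y\ge h$, condition \eqref{spread} gives $\Prob(\err(s)\le y)\le2\phi y+2/K\le4\phi y$. Thus $\E Z\le2K\cdot4\phi h=8$. Since $\rho(\kappa)=1+\ln\kappa$ and $\sum_wb_w=1$, we also get $\E M(y)\le By$ for $y\ge h$.

For $i<i^*$, Markov's inequality shows that $M(y_i)>2^iQBy_i$ with probability at most $2^{-i}/Q$. As $4(2^iQBy_i)^2=y_{i+1}$, summation over $i$ proves the claim about \eqref{good}. The other claims follow from $y_i\le2^{-2^i}/\phi$ and $1/y_0=32Q^2B^2$.
\end{proof}

Note that $y_{i+1}\le y_i/8$, and that \eqref{good} implies $M(y_i)\le\frac12$.

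\begin{proof}[Proof of Theorem \ref{main}(i)]
Fix $Q\ge2$ and assume \eqref{good}. We divide the iterations $r<r^*$ into three groups according to $\err(s_r)$.

{\em Errors above $y_0$:} By Theorem \ref{rate}, there are at most $1+\log_2(1/y_0)$ such lower iterations. Let $p_1,\ldots,p_k$ be the upper ones. Then $E_{p_k}>y_0$. Lemma \ref{contr} and the inequality $E_{p_k}\le A_{p_k}s_{p_k}\le\kappa A_{p_k}$ give
$$y_0<\prod_{i\le k}(1-\theta_{p_i}),\qquad y_0<\kappa\prod_{i<k}\theta_{p_i}.$$
By the first inequality, at most $z\ln(1/y_0)$ indices have $\theta_{p_i}\ge1/z$. By the second, at most $\ln(\kappa/y_0)/\ln z$ indices $i<k$ have $\theta_{p_i}<1/z$. So this group has at most $\ln\kappa/\ln z+Cz(\lambda+\ln Q)$ members.

{\em Errors in $(h,y_0]$:} Let $p<r$ be consecutive iterations of one type, with $\err(s_p)\le y_i$ and $i<i^*$. Put $M=M(y_i)$. The segment between $s_p$ and $s_r$ lies in $J(y_i)$. In the upper case, the strata fixed in iteration $r$ have $1\le s_p<t_w\le s_r$, so $s_r/t_w\le e^M$. Summing over these strata,
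$$\err(s_r)\le E_r=\sum b_w\big(\tfrac{s_r}{t_w}-1\big)\le M(e^M-1)\le2M^2 .$$
In the lower case they have $s_r\le u_w<s_p$, so $u_w-s_r\le\max\{u_w,1\}M\le t_wM$, and
$$\err(s_r)\le D_r=\sum a_w(u_w-s_r)\le M\sum b_w\le M^2.$$
In both cases $\err(s_r)\le y_{i+1}$. Hence each interval $(y_{i+1},y_i]$, $i<i^*$, contains the error of at most one iteration of each type. This group has at most $ji^*$ members.

{\em Errors at most $h$:} Consider such an iteration $r$, other than the first of its type in this group. It fixes a stratum with a breakpoint between $s_r$ and the preceding value of the same type, hence in $J(h)$. So this group has at most $Z+2$ members.

We have shown that, for each $Q\ge2$, with probability at least $1-2/Q$,
$$r^*-Z-j\log_2\log_2K\le\tfrac{\ln\kappa}{\ln z}+Cz(\lambda+\ln Q).$$
Integrating this tail bound and using $\E Z\le8$ and $\lambda>1$ completes the proof.
\end{proof}

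\section{Revisiting the M\"unnich, Sachs and Wagner iteration}
Given a value $p$ of $s$, one may put at their bounds all strata that violate a bound at $p$, and apply the Neyman formula to the others. This is Newton's step for $g$. It underlies the fixed point iteration of M\"unnich, Sachs and Wagner (2012) and the method of Cominetti et al.\ (2014). In the two-sided problem it needs a safeguard. Combining a fast step with bisection is a classical device, see Novak et al.\ (1995). Our safeguard bisects on the scale $\rho$, which limits the influence of $\kappa$. It also moves to an adjacent breakpoint, which ensures quick exact termination.

The algorithm keeps an interval $[L,U]$ with $g(L)<n<g(U)$. To {\em try} a point $s\in(L,U)$ means to make a trial at $s$, to stop and return $\x(s)$ if $g(s)=n$, and otherwise to replace the appropriate endpoint by $s$. The algorithm {\em sNa} (\underline{s}afeguarded \underline{N}eyman \underline{a}lgorithm) has four steps.

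\begin{algorithmic}[1]
\State Put $L=0$, $U=t_{\max}$, and make trials at both points.
\State Let $p\in\{L,U\}$ minimize $\err$. Let $\gamma$ be the slope of $g$ at $p$ on the side facing the other endpoint, and let $p''$ be the nearest breakpoint on that side, if there is one.
\State If $\gamma>0$ and $p'=p+(n-g(p))/\gamma$ lies in $(L,U)$, try $p'$. If $p'$ was tried and $\err(p')\le\err(p)/2$, go to Step 2.
\State Try $p''$ if it lies in the current interval $(L,U)$. Then try the point that halves the $\rho$-length of the current $[L,U]$, and go to Step 2.
\end{algorithmic}

\begin{proof}[Proof of Theorem \ref{opt}(i)]
Each execution of Step 2 starts a {\em round}, whose error is $\err(p)$. These errors do not increase. A round is {\em long} if it reaches Step 4 and {\em short} otherwise. A short round uses one trial, and a long one at most three.

{\em Termination and errors at most $h$:} Consider a round that is not the last, and the linear piece of $g$ that determines $\gamma$. This piece contains no root, for otherwise $p'$ would be that root. So its end $p''$ lies between $p$ and the roots, and $\err(p'')\le\err(p)$. Charge the round to $p''$.

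The point $p''$ determines the piece, and hence $p'$. No point is tried twice, so $p''$ is charged by at most one short round. After a long round the endpoint on the side of $p$ has reached or passed $p''$, so $p''$ is never charged again. Consequently there are at most $4K+1$ rounds, and the algorithm returns $\x^*$. Moreover, at most $2Z+1$ rounds have error at most $h$.

{\em Errors above $y_0$:} Fix $Q\ge2$. Outside the breakpoints, $g'(v)\max\{v,1\}\le\sum_{w:\,t_w>v}a_wt_w\le1$. Thus the error of a round is at most $\rho(U)-\rho(L)$, a quantity that starts at $1+\ln\kappa$ and is at least halved in each long round. Each short round at least halves the error. So at most $C(\lambda+\ln Q)$ rounds have error above $y_0$.

{\em Errors in $(h,y_0]$:} Assume \eqref{good}, and let $\err(p)\le y_i$ with $i<i^*$. Write $J(y_i)=[v,v']$, $\bar v=\max\{v,1\}$ and $M=M(y_i)$. The bound on the $\rho$-length gives $\max\{v',1\}\le\bar ve^M\le2\bar v$, and so $v'-v\le2\bar vM$. By \eqref{spread} and $K\ge4$, the range $[N_0,1]$ of $g$ has length at least $1/(2\phi)\ge y_i$. Hence $g(v')-g(v)\ge y_i$, and the mean slope $\bar\gamma$ of $g$ on $[v,v']$ is at least $y_i/(2\bar vM)$.

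A breakpoint of stratum $w$ in $[v,v']$ changes the slope by $a_w=b_w/t_w\le b_w/\bar v$. So any two slopes on $[v,v']$ differ by at most $M/\bar v\le\omega\bar\gamma$, where
$$\omega=\tfrac{2M^2}{y_i}\le\tfrac{y_{i+1}}{2y_i}\le\tfrac1{16}.$$
In particular $\gamma\ge(1-\omega)\bar\gamma>0$, and all these slopes lie between $(1-2\omega)\gamma$ and $(1+2\omega)\gamma$.

The other endpoint of $[L,U]$ has error at least $\err(p)$. So there is $\hat p\in[L,U]\cap[v,v']$ with $g(\hat p)-n=n-g(p)$. We have
$$|\hat p-p|\ge\tfrac{2\,\err(p)}{(1+2\omega)\gamma}>\tfrac{\err(p)}{\gamma}=|p'-p|.$$
Thus $p'$ lies strictly between $p$ and $\hat p$. It is therefore tried, and
$$\err(p')\le2\omega\,\err(p)\le\min\{y_{i+1},\err(p)/8\}.$$
So all rounds with error in $(h,y_0]$ are short, and there are at most $i^*$ of them.

Altogether, $T^*-6Z-\log_2\log_2K\le C(\lambda+\ln Q)$ with probability at least $1-2/Q$. We conclude as in Section 3.
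\end{proof}

\section{Least favourable populations}
We first show that both bounds of Theorem \ref{rate} are sharp up to constant factors.

\begin{proposition}\label{sharp}
For each $k\ge1$ there is a one-sided instance with $r^*=K=k+1$, $\kappa\le2$ and $f(\x(s_k))>(1+2^{-k}/28)f(\x^*)$. There is also an instance whose first $k$ iterations are lower and in which $g(s_k)>(1+2^{-k}/6)n$.
\end{proposition}
\begin{proof}
For $0\le i\le k$ let $\nu_i=1+\min\{i,k-i\}$ and $\Delta_i=1/(\nu_i(\nu_i+1))$. Put $v_0=2$ and $v_{i+1}=v_i+\Delta_i$. Then $\Delta_0=\Delta_k=\frac12$, $v_{k+1}<4$ and $v_k<\frac72$. For $c\in(0,1)$ and $1\le i\le k$ define
$$A_1=1,\qquad A_{i+1}=\tfrac{c\Delta_{i-1}}{c\Delta_{i-1}+\Delta_i}A_i,\qquad a_i=A_i-A_{i+1},\qquad t_i=v_i-c\Delta_{i-1}.$$
Let $a_{k+1}=A_{k+1}$, $t_{k+1}=4$ and $n=v_1=\frac52$. We have $v_{i-1}<t_i<v_i$ and $a_i(v_i-t_i)=A_{i+1}\Delta_i$. By \eqref{step} and induction, $s_i=v_i$ for $i\le k+1$, and iteration $i\le k$ fixes stratum $i$ alone.

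As $c\to1$, the number $A_{k+1}$ tends to $\prod_{i=1}^k\sqrt{\Delta_{i-1}\Delta_i}/(\Delta_{i-1}+\Delta_i)$, because $\Delta_0=\Delta_k$. A factor equals $\frac12$ if $\nu_{i-1}=\nu_i$. It equals $\frac12\sqrt{\nu(\nu+2)}/(\nu+1)$ if $\{\nu_{i-1},\nu_i\}=\{\nu,\nu+1\}$, which happens at most twice for each $\nu$. Since $\prod_{\nu\ge1}\nu(\nu+2)/(\nu+1)^2=\frac12$, we can choose $c$ so that $A_{k+1}>2^{-k-1}$. Then
$$f(\x(s_k))-f(\x^*)=\tfrac{A_{k+1}\Delta_k}{v_kv_{k+1}}>\tfrac{2^{-k}}{56},$$
while $f(\x^*)\le\frac12$, because $x_i^*\ge2a_i$ for all $i$.

For the second instance keep the $a_i$, and take $l_i=(4-t_i)a_i$ with the above $t_i$, $b_i=4a_i$ and $n=\frac32$. The iterates are now $4-v_i$, and $g(s_k)-n=A_{k+1}\Delta_k>2^{-k}n/6$.
\end{proof}

Next we construct populations that are slow for almost all $n$. Let $1/\delta\ge16$ be an integer, let $H\ge\delta^{-14}$ be a multiple of it, and put
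$$\Gamma=\{i/H:\ i=\delta H,\ldots,H\},\qquad\alpha=\delta^8,\qquad\beta=\delta^{12}.$$
The population $\mathcal P_1$ has one large stratum with $(a,u,t)=(1,0,1)$ and, for each $v\in\Gamma$, a stratum with $(a,u,t)=(\alpha/H,0,v)$. The population $\mathcal P_2$ has in addition, for each $v\in\Gamma$, a stratum with $(a,u,t)=(\beta/H,v,2)$. Both have at most $2H+1$ strata and $N\le1+\delta$. Any larger number of strata can be obtained, without changing any run, by splitting the large stratum into equal parts.

Call $n$ {\em central} if its root $\sigma$ lies in $[2\delta,1-\delta]$. Since $g'\ge1$ on $(0,1)$, the central sizes are at least $2\delta$ and fill an interval of length at least $1-3\delta$. Let $k_0$ be the largest integer with $\delta^{14\cdot2^{k_0}}\ge1/H$. For fixed $\delta$ we have $k_0=\log_2\log_2H-O(1)$.

\begin{lemma}\label{grid}
For the population $\mathcal P_j$ and every central $n$ we have $r^*>jk_0$.
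\end{lemma}
\begin{proof}
The large stratum is never fixed, so $1\le A_r\le2$. By \eqref{red},
\begin{equation}\label{bal}
A_r(\sigma-s_r)=X-Y,\qquad X=\sum_{w\in\F_r}(a_w\sigma-b_w)^+,\quad Y=\sum_{w\in\F_r}(l_w-a_w\sigma)^+.
\end{equation}
Let $\xi=\sigma-\max\{L_r,\delta\}$ and $\eta=\min\{U_r,1\}-\sigma$. If $\xi\ge4/H$, comparison with an integral puts $X/\alpha$ between $(\xi-1/H)^2/2$ and $(\xi+1/H)^2/2$. Hence $\alpha\xi^2/4\le X\le\alpha\xi^2$. In $\mathcal P_2$, likewise, $\beta\eta^2/4\le Y\le\beta\eta^2$ if $\eta\ge4/H$.

Let $\xi_k$ be the value of $\xi$ after $k$ upper iterations, and $\eta_k$ that of $\eta$ after $k$ lower ones. We show by induction that in $\mathcal P_2$ the first $2k_0$ iterations are alternately upper and lower, and that for $k<k_0$
\begin{equation}\label{rec}
\alpha\xi_k^2/16\le\xi_{k+1}\le\alpha\xi_k^2,\qquad\beta\eta_k^2/16\le\eta_{k+1}\le\beta\eta_k^2.
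\end{equation}
We have $\xi_0,\eta_0\in[\delta,1]$ and $\delta/16\ge\delta^2$. As far as \eqref{rec} has been established, it therefore gives
$$16(\alpha\delta^2)^{2^k}\le\alpha\xi_k\le\alpha^{2^k},\qquad16(\beta\delta^2)^{2^k}\le\beta\eta_k\le\beta^{2^k}.$$
In particular $\xi_k,\eta_k\ge4/H$ for $k\le k_0$. With $\mu_k=2^{k+1}-1$, the corresponding values of $X$ and $Y$ satisfy
$$64\,\delta^{12\mu_k}\le X_k\le\delta^{8\mu_k},\qquad64\,\delta^{16\mu_k}\le Y_k\le\delta^{12\mu_k}.$$

Suppose that $k<k_0$ iterations of each type have been made. Since $Y_k\le X_k/2$, formula \eqref{bal} gives $X_k/4\le\sigma-s_r\le X_k<\delta$. So the next iteration is upper, and the first part of \eqref{rec} holds. Then $X_{k+1}\le Y_k/2$, because $\mu_{k+1}>2\mu_k$. In the following iteration, therefore, $Y_k/4\le s_r-\sigma\le Y_k<\delta$. This iteration is lower, and the second part of \eqref{rec} holds.

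In $\mathcal P_1$ we have $Y=0$, and the same induction gives $k_0$ upper iterations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
The upper bound follows from $r^*\le K$ and from part (i) with $\phi=4$ and $z=\ln\kappa/(\ln\ln\kappa)^3$.

For the lower bound fix $\delta$. Take the largest admissible $H$ with $2H+1\le\delta K$, and put
$$d=\big\lfloor(1-\delta)\min\{K,\ln\kappa/\ln\ln\kappa\}\big\rfloor,\qquad c=3d/\delta.$$
Add to $\mathcal P_j$ new strata $i=1,\ldots,d$ with $a_i=c^{\,d+1-i}$, $l_i=0$ and $b_i=\delta/d$. There are at most $K$ strata, and $t_{\max}/t_{\min}\le c^{\,d+1}\le\kappa$ for large $\kappa$. Use the sample size $n+\delta$, where $n$ is central for $\mathcal P_j$.

Suppose that, before iteration $i\le d$, exactly the new strata $1,\ldots,i-1$ are fixed, all at their upper bounds. Then $2\delta+\delta/d\le m_i\le2$ and $a_i\le A_i\le2a_i$. Hence
$$E_i\ge a_is_i-b_i\ge m_i/2-\delta/d\ge\delta/2>\beta\ge D_i.$$
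Each later new stratum receives at most $2/c<\delta/d$, and $s_i\le2/c<\delta$. So iteration $i$ is upper and fixes stratum $i$ alone. After $d$ iterations the algorithm is in its initial state for $\mathcal P_j$ and $n$. By Lemma \ref{grid}, $r^*>d+jk_0$.

This holds on an interval of sample sizes whose length is at least the fraction $(1-3\delta)/(1+2\delta)$ of the total population size. All bounds are rational. Multiplying them by ever larger common denominators, we obtain $\bar r_j(K,\kappa)\ge\frac{1-3\delta}{1+2\delta}(d+jk_0)$. Let $K,\kappa\to\infty$, and then $\delta\to0$.
\end{proof}

The algorithm {\em RNABOX} works in stages. Each stage runs the one-sided {\em rNa} afresh on the strata not yet fixed at their lower bounds. It then fixes at $l_w$ those that received at most $l_w$, and stops if there are none.

\begin{proposition}\label{box}
For all large $K$ there is a population with $K$ strata and $\kappa=32$ on which, for more than three quarters of the sample sizes, RNABOX makes at least $(\log_2\log_2K-C)^2$ iterations of rNa in total.
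\end{proposition}
\begin{proof}
Take $\mathcal P_2$ with $\delta=1/16$ and the largest admissible $H$ with $2H+1\le K$. The central sizes make up a fraction at least $13/17$ of all sizes. Let $n$ be central. Suppose that at the start of a stage the fixed strata are those with $u_w\ge U$, where $U>\sigma$; initially $U=\infty$. The stage finds the solution $\sigma'$ of $G(\sigma')=n$, where
$$G(s)=\sum_{w:\,u_w\ge U}l_w+\sum_{w:\,u_w<U}\min\{a_ws,b_w\}.$$
With $Y$ as in \eqref{bal}, summed over $u_w<U$, we have $G(\sigma)=n-Y$. Also $Y<\delta$, and $1\le G'\le2$ on $(0,1)$. Thus $Y/2\le\sigma'-\sigma\le Y$. The next stage has $U=\sigma'$, so the successive values $\eta_k$ of $\min\{U,1\}-\sigma$ obey \eqref{rec}.

For $k<k_0$ we get $\eta_k-\eta_{k+1}\ge2/H$, so each of the first $k_0$ stages fixes a stratum. In each of them $2\delta\le\sigma'<1$. The argument for $\mathcal P_1$ in Lemma \ref{grid}, with $\sigma'$ in place of $\sigma$, shows that the stage takes more than $k_0$ iterations. The total exceeds $k_0^2$.

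Weso\l owski et al.\ (2024) require positive lower bounds. Replacing each $l_w=0$ by $a_w\delta/2$ changes none of these stages.
\end{proof}

\section{Final remarks and conclusions}
The optimality theorem for {\em rNa} has been strengthened in two ways. Early stopping has a guarantee that does not depend on the data, and exact termination takes a doubly logarithmic number of iterations on average, for every population with bounded $\kappa$. For such populations and two-sided bounds, the mean number of passes is at most $\log_2\log_2K+O(1)$ for {\em sNa}. It can be about twice as large for the rule of Bitran and Hax, and of order $(\log\log K)^2$ for {\em RNABOX}.

These results count passes through the strata, and their constants have not been optimized. We make no claim about running times of particular implementations, and median search remains better in the asymptotic count of arithmetic operations. The lower bound covers trial procedures only. It does not apply to methods that use individual values $a_w$, for example by changing $s$ within a pass as in Liu et al.\ (2026). We have not determined whether the term $C\lambda$ in Theorem \ref{opt}(i) is of the best possible order.

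\vspace{5mm}\noindent{\small
{\bf References}
\begin{enumerate}
\item Bitran, G.R., and Hax, A.C. (1981), ``Disaggregation and resource allocation using convex knapsack problems with bounded variables,'' {\em Management Science}, 27, 431-441.
\item Brucker, P. (1984), ``An $O(n)$ algorithm for quadratic knapsack problems,'' {\em Operations Research Letters}, 3, 163-166.
\item Cominetti, R., Mascarenhas, W.F., and Silva, P.J.S. (2014), ``A Newton's method for the continuous quadratic knapsack problem,'' {\em Mathematical Programming Computation}, 6, 151-169.
\item Dai, Y., and Chen, C. (2024), ``Sparsity-exploiting distributed projections onto a simplex,'' {\em INFORMS Journal on Computing}, 36.
\item Kiwiel, K.C. (2008), ``Variable fixing algorithms for the continuous quadratic knapsack problem,'' {\em Journal of Optimization Theory and Applications}, 136, 445-458.
\item Liu, Y.-J., Xie, P., and Yang, C. (2026), ``Dynamic-threshold algorithms for the continuous quadratic knapsack problem: reset mechanisms and complexity,'' {\em arXiv}, 2608.00740.
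\item Michelot, C. (1986), ``A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$,'' {\em Journal of Optimization Theory and Applications}, 50, 195-200.
\item M\"unnich, R.T., Sachs, E.W., and Wagner, M. (2012), ``Numerical solution of optimal allocation problems in stratified sampling under box constraints,'' {\em Advances in Statistical Analysis}, 96, 435-450.
\item Neyman, J. (1934), ``On the two different aspects of the representative method,'' {\em Journal of the Royal Statistical Society}, 97, 558-625.
\item Novak, E., Ritter, K., and Wo\'zniakowski, H. (1995), ``Average-case optimality of a hybrid secant-bisection method,'' {\em Mathematics of Computation}, 64, 1517-1539.
\item Radzik, T. (1992), ``Newton's method for fractional combinatorial optimization,'' {\em Proceedings of the 33rd Symposium on Foundations of Computer Science}, 659-669.
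\item S\"arndal, C.-E., Swensson, B., and Wretman, J. (1992), {\em Model Assisted Survey Sampling}, New York, NY: Springer.
\item Spielman, D.A., and Teng, S.-H. (2004), ``Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time,'' {\em Journal of the ACM}, 51, 385-463.
\item Wang, J., Chen, H., and Xia, Y. (2026), ``Minimax-optimal root finding for monotone concave functions,'' {\em arXiv}, 2612.46638.
\item Weso\l owski, J., Wieczorkowski, R., and W\'ojciak, W. (2022), ``Optimality of the recursive Neyman allocation,'' {\em Journal of Survey Statistics and Methodology}, 10; {\em arXiv}, 2105.14486.
\item Weso\l owski, J., Wieczorkowski, R., and W\'ojciak, W. (2024), ``Recursive Neyman algorithm for optimum sample allocation under box constraints on sample sizes in strata,'' {\em Survey Methodology}, 50; {\em arXiv}, 2304.07034.
\item Yao, A.C., and Yao, F.F. (1976), ``The complexity of searching an ordered random table,'' {\em Proceedings of the 17th Symposium on Foundations of Computer Science}, 173-177.
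\end{enumerate}}

\appendix
\section{Appendix: A lower bound for all trial procedures}
Hiding a root by small bumps that earlier queries cannot detect is a standard technique; see Wang et al.\ (2026) for concave functions. There the bumps are chosen in response to the queries. We need one population that is hard for most $n$, so we place independent random bumps in advance, at all locations and on all the relevant scales.

\begin{proof}[Proof of Theorem \ref{opt}(ii)]
{\em The population.} Let $\delta\le\min\{1/64,\varepsilon/20\}$ be a power of $\frac12$, and put
$$\tau_k=2^{-k}\delta,\qquad\ell_0=1,\qquad\ell_{k+1}=\tau_k^4\ell_k^2.$$
Solving the recursion gives $\log_2(1/\ell_k)\le2^{k+2}(1+\log_2(1/\delta))$. Let $T$ be the largest integer with $1+1/\ell_T\le K$. Then $T-1\ge\log_2\log_2K-C_\varepsilon$ for a suitable $C_\varepsilon$. We may assume $T\ge1$, since otherwise there is nothing to prove.

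For $k\le T$ divide $[\delta,1+\delta]$ into closed {\em cells of level $k$}, of length $\ell_k$. These divisions are nested. For a cell $\cell=[v,v+\ell_k]$ of level $k<T$ let
$$\psi_\cell(s)=\tau_k\ell_k^2\sin^2\big(\pi(s-v)/\ell_k\big)\quad\mbox{on }\cell,\qquad\psi_\cell=0\quad\mbox{elsewhere}.$$
With independent $\omega_\cell$ uniform on $[0,1]$, define on $[\delta,1+\delta]$
$$G(s)=3\delta+2(s-\delta)-\tfrac12(s-\delta)^2+\sum_\cell\omega_\cell\psi_\cell(s).$$
This function is continuously differentiable, and $G''\le-1+2\pi^2\sum_k\tau_k<0$ except at finitely many points. So $G'$ decreases strictly from $2$ to $1$.

Let $t_0<t_1<\ldots$ be the endpoints of the cells of level $T$. Let $g$ interpolate linearly between $(0,0)$ and the points $(t_i,G(t_i))$, and be constant after $1+\delta$. If $a_i>0$ is the drop of its slope at $t_i$, then $g(s)=\sum_ia_i\min\{s,t_i\}$. Thus $g$ comes from a one-sided population with $b_i=a_it_i$ and $\kappa=1+1/\delta$. Splitting one stratum into equal parts, we may assume that there are exactly $K$ strata.

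The breakpoints, $N=3\delta+\frac32$ and $\sum_ia_i=3$ do not depend on $\omega=(\omega_\cell)$. The variable $\omega_\cell$ enters $g$ only through the term $\omega_\cell\bar\psi_\cell$, where $\bar\psi_\cell$ is the linear interpolant of $\psi_\cell$. Therefore it affects neither the result of a trial outside $\cell$ nor the values of $g$ at the ends of $\cell$.

{\em The procedure.} Let $n$ be uniform on $(0,N)$ and independent of $\omega$. Given $\omega$, the root $\sigma$ has density $g'/N\le2$. In particular $\Prob(\sigma\le\delta)\le2\delta$. If $\sigma>\delta$, then almost surely it is interior to one cell $\cell_k$ of each level $k$.

Condition on the random choices of the procedure. Stop it after $T-1$ trials, adding idle ones if necessary, and call the trial points $q_1,\ldots,q_{T-1}$. Let $q_T$ be the largest breakpoint $t_w$ in the set it outputs, or $0$ if there is none. Each $q_{k+1}$ is a function of $n$ and of the results of the first $k$ trials.

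If $\sigma>\delta$ and the output is correct, then $q_T\in\cell_T$. Take the least $k\ge0$ such that one of $q_1,\ldots,q_{k+1}$ lies in $\cell_{k+1}$. Then $k<T$ and, since the cells are nested,
\begin{equation}\label{jump}
q_1,\ldots,q_k\notin\cell_k,\qquad q_{k+1}\in\cell_{k+1}.
\end{equation}

{\em The probability of \eqref{jump}.} Fix $k<T$. The root lies within $2\tau_k\ell_k$ of an end of $\cell_k$ with probability at most $8\tau_k$. Otherwise all of $\cell_{k+1}$ is at distance at least $\tau_k\ell_k$ from these ends, and \eqref{jump} implies
\begin{equation}\label{hit}
\bar\psi_{\cell_k}(q_{k+1})\ge4\tau_k^3\ell_k^2,\qquad|g(q_{k+1})-n|\le2\ell_{k+1}.
\end{equation}
For a cell $\cell=[v,v']$ of level $k$, let $\Omega_\cell$ be the event that $g(v)<n<g(v')$ and $q_1,\ldots,q_k\notin\cell$. Condition on $n$ and on all coordinates of $\omega$ other than $\omega_\cell$. By induction over the trials, this determines whether $\Omega_\cell$ occurs and, if it does, determines $q_{k+1}$. Then $g(q_{k+1})$ is an affine function of the uniform variable $\omega_\cell$, with slope $\bar\psi_\cell(q_{k+1})$. So on $\Omega_\cell$ the conditional probability of \eqref{hit} is at most
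$$\frac{4\ell_{k+1}}{4\tau_k^3\ell_k^2}=\tau_k.$$
The events $\Omega_\cell$ of one level are disjoint. Hence \eqref{jump} has probability at most $9\tau_k$.

The procedure thus succeeds within $T-1$ trials with probability at most $2\delta+9\sum_k\tau_k\le20\delta\le\varepsilon$. This probability is an average over $\omega$, so the same bound holds for some fixed $\omega$, which gives the required population.
\end{proof}

\end{document}
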